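# WHEN MUST THE BEST DIAGONAL PRIOR OVERFIT IN BAYESIAN LINEAR REGRESSION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheng, He, Li and Tian argue that benign overfitting disappears from Bayesian linear regression once the diagonal Gaussian prior is well chosen, because their risk bound is smallest for a prior that keeps some features and deletes the rest. We determine how far below this truncation bound a centred diagonal prior can go.

First, we construct well-specified problems with isotropic, sub-Gaussian, dependent features in which overfitting is necessary. The standard Gaussian prior is consistent, and every consistent choice of diagonal prior, even a data-dependent one, has vanishing training error.

Second, we prove a converse for uncorrelated features whose linear combinations have kurtosis at most $\kappa$. Suppose that a fixed prior uses $dn$ degrees of freedom on average and that $\delta=1-\kappa d/3\ge16\kappa/\sqrt n$. Then its expected risk is at least an absolute constant times $\delta$ times the truncation bound. For every $\kappa>3$, both the threshold $3/\kappa$ and the order $\delta$ are sharp. Near the threshold, features with zero coefficients and arbitrarily small variance can lower the best risk by a factor of order $n$.

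## 1 INTRODUCTION

A predictor can fit noisy labels almost perfectly and still generalise. Bartlett et al. (2020) explained how this happens in linear regression: many directions of small variance absorb the noise. One may then ask whether a learner who can regularise each direction separately ever has a reason to overfit.

Cheng, He, Li and Tian (henceforth CHLT) study this question in the model $y=x^T\theta^*+\epsilon$, with feature covariance $\Sigma=\operatorname{diag}\{\mu_1,\dots,\mu_p\}$. A diagonal Gaussian prior assigns a penalty $\lambda_i$ to coordinate $i$. They bound the error of the posterior mean and optimise the bound over the penalties, with the following outcome.

**Theorem 1** (CHLT, equations (10) and (11)). *Let the whitened features and the noise have sub-Gaussian norms at most $\sigma_x$ and $\sigma_\epsilon$, and let $k<n/c$ for a large enough constant $c$. In the limit $\lambda_1,\dots,\lambda_k\to0$ and $\lambda_{k+1},\dots,\lambda_p\to\infty$, with high probability,*

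$$\|\hat\theta-\theta^*\|_\Sigma^2\lesssim_{\sigma_x}\sum_{i>k}\mu_i\theta_i^{*2}+\sigma_\epsilon^2\frac kn .$$

This limit is least squares on $k$ features. CHLT conclude that the remaining directions are useless under the best prior, so that benign overfitting vanishes. They leave a matching lower bound to future work.

We show that no matching lower bound holds for general sub-Gaussian features, and that the conclusion can be reversed: there are problems on which only overfitting priors are consistent (Theorem 2). We then find how much overfitting is needed. With kurtosis $\kappa$, an unbounded gain over the truncation bound requires at least $(3/\kappa-o(1))n$ degrees of freedom (Theorem 3). We also prove the requested lower bound, capped at the noise level, when the features are independent or the tail Gram matrix is well conditioned (Theorem 4). One family of examples shows that the dependence on the degrees of freedom and on the condition number is of the right order (Theorem 5).

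## 2 Background and Notations

### 2.1 Background

Under the likelihood $y\mid X,\theta\sim\mathcal N(X\theta,\sigma^2I_n)$ and independent priors $\theta_i\sim\mathcal N(0,\sigma^2/\lambda_i)$, the posterior mean is

$$\hat\theta_\lambda=\big(X^TX+\operatorname{diag}\{\lambda_1,\dots,\lambda_p\}\big)^{-1}X^Ty .$$

We call $\lambda\in(0,\infty]^p$ a *prior*; the value $\lambda_i=\infty$ deletes feature $i$. A *fixed* prior may depend on $n$, $\theta^*$ and the law of the data, but not on the sample.

Our first result covers a larger class. Call $\theta\in\mathbb R^p$ a **shrinkage point** of the data if

$$\theta_i\,\big[X^T(y-X\theta)\big]_i\ge0\qquad\text{for every }i. \tag{1}$$

Suppose that a penalty is non-decreasing in each $|\theta_i|$. Then every local minimiser of $\|y-X\theta\|^2+\operatorname{pen}(\theta)$ with finite value is a shrinkage point. Indeed, if (1) failed at $i$, moving $\theta_i$ slightly towards zero would lower the first term without raising the second. The class therefore contains $\hat\theta_\lambda$ however $\lambda$ is chosen, least squares on any selected subset, the lasso, and estimators with concave penalties.

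### 2.2 Related works

The closest results fall into two groups.

(1) **Comparing shrinkage with truncation.** The benchmark that we use is the ideal risk of Donoho & Johnstone (1994). Dhillon et al. (2013) show that principal component regression is within a factor of four of ridge regression for fixed designs. Kim et al. (2026) prove a constant-factor comparison with all monotone spectral filters for Gaussian designs and bounded signal-to-noise ratio. Wu & Xu (2020) study optimal weighted penalties in the proportional limit. Tsigler & Bartlett (2020) bound the variance of ridge regression from below for independent coordinates, and its bias for a parameter with random signs. The fixed-parameter lower bounds in Wu et al. (2025) and Kim et al. (2026) assume independent, symmetric coordinates. Theorem 3 needs neither independence nor symmetry, and our examples show that dependence changes the answer by a factor of order $n$.

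(2) **When overfitting helps.** The best ridge penalty can be zero or negative when the signal lies along directions of large variance (Kobak et al., 2020; Wu & Xu, 2020; Richards et al., 2021). In Theorem 2 all directions have the same variance. Feldman (2020), Cheng, Duchi & Kuditipudi (2022) and Cheng & Barber (2026) show that memorisation can be necessary for nearly optimal prediction. The last two works treat all estimators, but in their isotropic examples the optimal risk stays away from zero. Theorem 2 treats only shrinkage points, and there overfitting decides whether the risk vanishes at all, at a fixed noise level.

Our construction uses an observation of Shamir (2022): an interpolator implicitly weights each sample by the inverse squared norm of its tail features. He shows that this causes inconsistency under misspecification. We use it to improve estimation in a well-specified model.

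### 2.3 Notations

We assume the following throughout.

- The rows of $X\in\mathbb R^{n\times p}$ are i.i.d. copies of a centred vector $x$ with covariance $\Sigma=\operatorname{diag}\{\mu_1,\dots,\mu_p\}\succ0$.
- The vector $z=\Sigma^{-1/2}x$ has *kurtosis at most* $\kappa$, where $\kappa\ge3$. That is, $\mathbb E(a^Tz)^4\le\kappa\|a\|^4$ for all $a$. Every sub-Gaussian vector satisfies this for some $\kappa$.
- $y=X\theta^*+\epsilon$, where $\epsilon$ is independent of $X$ and has i.i.d. centred entries of variance $\sigma^2>0$.

We use these notations.

- The risk of a fixed prior is $R(\lambda)=\mathbb E\|\hat\theta_\lambda-\theta^*\|_\Sigma^2$, where $\|a\|_\Sigma^2=a^T\Sigma a$. An estimator is *consistent* if its error in this norm tends to zero in probability.
- The training error is $\operatorname{Train}(\theta)=\|y-X\theta\|^2/n$.
- $H$ is the hat matrix, so that $X\hat\theta_\lambda=Hy$. The degrees of freedom per sample are $d(\lambda)=\mathbb E\operatorname{tr}H/n$.
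- As in CHLT, $A_k=I_n+\sum_{i>k}\lambda_i^{-1}X_{\cdot i}X_{\cdot i}^T$, where $X_{\cdot i}$ is column $i$. The number $L$ in their bounds is a bound on its condition number.
- $c$ and $C$ are positive absolute constants.

The benchmark is the bound of Theorem 1, optimised over all sets of features:

$$R_{\rm hard}=\min_S\Big\{\sum_{i\notin S}\mu_i\theta_i^{*2}+\sigma^2\frac{|S|}n\Big\}=\sum_i\min\Big\{\mu_i\theta_i^{*2},\frac{\sigma^2}n\Big\}.$$

All our examples use one family of designs. For $m\le p$ and $\rho\in(0,1)$, let $v\in\mathbb R^p$ have its first $m$ entries equal to $m^{-1/2}$ and the others zero. Let $\mathcal D(m,p,\rho)$ be the law of

$$z=g\,v+\frac b{\sqrt{1-\rho}}\,(I_p-vv^T)\,\xi , \tag{2}$$

where $g$ is a uniform sign, $b\sim\operatorname{Bernoulli}(1-\rho)$ and $\xi\sim\mathcal N(0,I_p)$ are independent. A sample with $b=0$ is called *quiet*.

This law has identity covariance and satisfies $\mathbb Ee^{a^Tz}\le e^{\|a\|^2/(2(1-\rho))}$. For $a=\alpha v+w$ with $w\perp v$,

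$$\mathbb E(a^Tz)^4=\alpha^4+6\alpha^2\|w\|^2+\frac{3\|w\|^4}{1-\rho}.$$

Hence its kurtosis is at most $3/(1-\rho)$.

## 3 Main Results

**Theorem 2** (Overfitting can be necessary). *Let $\rho\in[1/n,1)$ and $p\ge Cn$. Take $x\sim\mathcal D(p,p,\rho)$, $\theta^*=v$ and $\epsilon\sim\mathcal N(0,I_n)$, so that $R_{\rm hard}=1$.*

*(a) The standard Gaussian prior $\lambda=(1,\dots,1)$ has*

$$R(\lambda)\le\frac3{\rho n}+\frac{8n}p .$$

*(b) With probability at least $1-Ce^{-c\rho n}$, all shrinkage points $\theta$ simultaneously satisfy*

$$\|\theta-\theta^*\|^2>\tfrac13\qquad\text{or}\qquad\operatorname{Train}(\theta)\le4\rho .$$

*(c) If $\rho n\to\infty$ and $p/n\to\infty$, every consistent estimator whose values are shrinkage points has training error $(1+o_P(1))\rho$.*

*Proof.* Part (a) follows from the risk calculation in Lemma 2. Parts (b) and (c) follow from the sign count in Lemma 3. Appendix B gives the details. □

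For $\rho=n^{-1/2}$ and $p=n^2$, the standard prior has risk $O(n^{-1/2})$. With high probability, every prior whose error is at most $1/3$ has training error at most $4n^{-1/2}$, although the noise variance is one.

**Theorem 3** (A large gain requires overfitting). *Let $\lambda$ be any fixed prior, and put $\delta=1-\frac\kappa3d(\lambda)$. If $\delta\ge16\kappa/\sqrt n$, then for every $\theta^*$ and $\sigma$,*

$$R(\lambda)\ge2^{-15}\,\delta\,R_{\rm hard}.$$

*Proof.* Appendix C bounds the signal on heavily penalised coordinates by the bias. Appendix D bounds the number of other coordinates by the variance and combines the two estimates. □

**Theorem 4** (Conditioning and independence). *Let $\lambda$ be a fixed prior, and suppose that one of the following holds.*

*(a) For some $k\le n$, the condition number of $A_k$ is at most $L$ with probability at least $1/2$.*

*(b) The coordinates of $x$ are independent. In this case set $L=1$.*

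*Then for every $\theta^*$ and $\sigma$,*

$$R(\lambda)\ge\frac c{\kappa^3}\min\Big\{\frac{R_{\rm hard}}L,\ \sigma^2\Big\}.$$

*Proof.* Both cases reduce to the two leave-one-out estimates in (9), which are proved and applied in Appendix E. □

**Theorem 5** (Sharpness). *Let $\kappa>3$ and $n\ge400\kappa^2$. Put $\rho=1-3/\kappa$, $m=\lfloor3n/(8\kappa)\rfloor$ and $p=m+n^2$. Take $z\sim\mathcal D(m,p,\rho)$ and $\epsilon\sim\mathcal N(0,I_n)$. Give the first $m$ features variance $1$ and coefficient $n^{-1/2}$. Give the others any variance $\mu\in(0,1]$ and coefficient $0$. Then $R_{\rm hard}=m/n$, and the following hold.*

*(a) Every fixed prior that deletes the last $n^2$ features has $R(\lambda)\ge2^{-16}R_{\rm hard}$.*

*(b) For each $L\in[1,m]$, there is a fixed prior with*

$$R(\lambda)\le\frac{43}{\rho^2}\cdot\frac{R_{\rm hard}}L,\qquad\frac1{3L}\le1-\frac\kappa3d(\lambda)\le\frac3L ,$$

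*for which $A_m$ has condition number at most $2L$ with probability at least $1-n^{-5}$.*

*Proof.* In (a) we have $d(\lambda)\le m/n$, so $\delta\ge7/8$ and Theorem 3 applies. Part (b) is proved in Appendix F. □

**Remark 1.** The examples do not contradict the upper bounds of CHLT. They show that the prior which minimises those bounds can be far from minimising the risk.

## 4 Discussion of the main results

**The largest gain.** Fix $\kappa>3$ and let $n\ge400\kappa^2$. The table gives the supremum of $R_{\rm hard}/R(\lambda)$ over fixed priors and over problems of any dimension with kurtosis at most $\kappa$ and $0<\|\theta^*\|_\Sigma\le\sigma$. Constants depend only on $\kappa$.

| Restriction | Largest gain |
|---|---|
| Independent coordinates | $\Theta(1)$ |
| Hypothesis (a) of Theorem 4 | $\Theta(\min\{L,n\})$ |
| $d(\lambda)\le(1-\delta)\,3/\kappa$, where $16\kappa/\sqrt n\le\delta\le1$ | $\Theta(1/\delta)$ |
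| $d(\lambda)\le3/\kappa$, or no restriction | $\Theta(n)$ |

The upper bounds come from Theorems 3 and 4 and from Lemma 4, which limits the gain to $2n$. The lower bounds come from Theorem 5. A gain of one is attained by deleting every feature when the signal is small.

**The threshold in terms of training error.** Lemma 5 shows that

$$\mathbb E\operatorname{Train}(\hat\theta_\lambda)\le R(\lambda)+\sigma^2(1-d(\lambda)).$$

Keep $\kappa$ and $\sigma$ fixed and let $n\to\infty$. If fixed priors satisfy $R(\lambda)\to0$ and $R(\lambda)/R_{\rm hard}\to0$, Theorem 3 forces $\liminf d(\lambda)\ge3/\kappa$. Therefore

$$\limsup_{n\to\infty}\mathbb E\operatorname{Train}(\hat\theta_\lambda)\le\Big(1-\frac3\kappa\Big)\sigma^2. \tag{3}$$

So **a prior with vanishing risk can beat the truncation bound by an unbounded factor only by fitting at least a fraction $3/\kappa$ of the noise**. The constant is exact for every $\kappa>3$: Theorem 2 with $\rho=1-3/\kappa$ and $p=n^2$ attains (3).

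**Directions without signal can help.** The last $n^2$ features in Theorem 5 are uncorrelated with the response and with all other features, and their variance is as small as we like. Without them, every fixed prior has risk bounded away from zero. With them, the choice $L=m$ gives risk of order $1/n$.

**The mechanism.** Informally, the quiet samples lie on the line spanned by the signal, while the others also vary in many irrelevant directions. A diagonal prior cannot single out that line. By fitting the non-quiet samples almost exactly, however, it removes their influence on the coefficient along the line. What remains is a one-dimensional regression on the quiet samples.

## 5 Consequences for the Adaptive Algorithms

The Hard Margin Algorithm of CHLT runs least squares on selected features. Their Soft Margin Algorithm chooses the penalties from a pilot estimate. The first returns a shrinkage point, and so does the second when its prior mean is zero. Theorem 2(b) therefore applies whatever the selection rule or the pilot. In the same example, any estimator that uses at most $n$ features has squared error at least $1-n/p$.

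Some restriction such as (1) is needed. Regressing on the single feature $v^Tx$ is consistent and does not overfit. The batched Soft Margin Algorithm, which moves the prior mean, is also outside our results.

## 6 Conclusions and Future work

For independent features with bounded kurtosis, no fixed diagonal prior improves on the truncation bound by more than a constant, provided that the bound is at most the noise level. For uncorrelated sub-Gaussian features, benign overfitting can be the only way for a diagonal prior to be consistent. An unbounded gain first becomes possible at $3n/\kappa$ degrees of freedom.

We have not determined the largest gain when $1/n\ll\delta\ll1/\sqrt n$. We also do not know whether Theorem 2(b) extends to posterior means under all sign-symmetric non-Gaussian priors, since these need not be shrinkage points.

## REFERENCES

P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 117, 2020.

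O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

C. Cheng and R. F. Barber. Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405, 2026.

C. Cheng, J. Duchi and R. Kuditipudi. Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. *COLT*, 2022.

Z. Cheng, H. He, P. Li and Y. Tian. Does benign overfitting exist in Bayesian linear regression? Manuscript.

P. S. Dhillon, D. P. Foster, S. M. Kakade and L. H. Ungar. A risk comparison of ordinary least squares vs ridge regression. *JMLR*, 14, 2013.

D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

V. Feldman. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.

J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

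D. Kobak, J. Lomond and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 21, 2020.

D. Richards, J. Mourtada and L. Rosasco. Asymptotics of ridge(less) regression under general source condition. *AISTATS*, 2021.

W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6, 1978.

O. Shamir. The implicit bias of benign overfitting. arXiv:2201.11489, 2022.

A. Tsigler and P. L. Bartlett. Benign overfitting in ridge regression. arXiv:2009.14286, 2020.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.

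J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.

# Appendices

## Appendix A Algebraic Identities

Let $Z=X\Sigma^{-1/2}$ have rows $z_j^T$. Put $\beta=\Sigma^{1/2}\theta^*$, $\tau_i=\mu_i/\lambda_i$ and $T=\operatorname{diag}\{\tau_i\}$. Define

$$A=I_n+ZTZ^T,\qquad M=TZ^TA^{-1},\qquad G=T-MZT,\qquad u=\beta-MZ\beta,\qquad r=Zu .$$

Then $\Sigma^{1/2}\hat\theta_\lambda=My$, $H=ZM=I_n-A^{-1}$ and $r=A^{-1}Z\beta$. In particular $\beta=u+TZ^Tr$. The risk is

$$R(\lambda)=B+\sigma^2V,\qquad B=\mathbb E\|u\|^2,\qquad V=\mathbb E\|M\|_F^2 .$$

We write $M_j$ for column $j$ of $M$. A subscript $-j$ means that row $j$ has been removed from the sample, and $\mathbb E_j$ is the expectation over that row alone.

**Lemma 1.** *We have $0\preceq G\preceq G_{-j}\preceq T$. With $\omega_j=(1+z_j^TG_{-j}z_j)^{-1}$,*

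$$G=G_{-j}-\omega_jG_{-j}z_jz_j^TG_{-j},\qquad M_j=\omega_jG_{-j}z_j,\qquad\omega_j=1-H_{jj}=(A^{-1})_{jj},$$

$$u=u_{-j}-M_j\,z_j^Tu_{-j},\qquad r_j=\omega_j\,z_j^Tu_{-j}.$$

*If $\tau_i>0$, then $(MZ)_{ii}=1-G_{ii}/\tau_i$. Removing a row lowers $\operatorname{tr}H$ by an amount in $[0,1]$.*

*Proof.* By continuity we may take $T\succ0$. Then $G=(T^{-1}+Z^TZ)^{-1}$, $M=GZ^T$, $MZ=I_p-GT^{-1}$ and $u=GT^{-1}\beta$. The identities follow from the Sherman–Morrison formula. The change in $\operatorname{tr}H=p-\operatorname{tr}(GT^{-1})$ is $\omega_jz_j^TG_{-j}T^{-1}G_{-j}z_j$. It lies in $[0,1]$ because $G_{-j}T^{-1}G_{-j}\preceq G_{-j}$. □

## Appendix B Construction in Theorem 2

Let $z\sim\mathcal D(m,p,\rho)$. Let $I_0$ be the set of quiet rows and $I_1$ its complement, with sizes $n_0$ and $n_1$. From now on $g\in\{\pm1\}^n$ is the vector of signs, and $D=\operatorname{diag}\{b_j\}/\sqrt{1-\rho}$.

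Suppose that $\tau_1=\dots=\tau_m=1/\ell$. Rotate the first $m$ coordinates so that $v$ becomes the first basis vector. This leaves $T=\operatorname{diag}\{1/\ell,T'\}$ unchanged. The design becomes $[\,g\ \ Y\,]$, where $Y=D\Xi$ and $\Xi$ is an $n\times(p-1)$ standard Gaussian matrix. Put

$$Q=(I_n+YT'Y^T)^{-1},\qquad J=T'Y^TQ .$$

Since $Y$ vanishes on $I_0$, the matrix $Q$ is block diagonal and equals the identity on $I_0$. Call its other block $Q_1$.

**Lemma 2** (Risk). *If $\sigma=1$, $\ell\ge1$ and $\beta=\gamma v$ with $|\gamma|\le1$, then*

$$R(\lambda)\le\frac{2\gamma^2\ell^2}{\rho^2n^2}+\frac1{\rho n}+4\,\mathbb E\|J\|_F^2 .$$

*Proof.* Write the estimator in the rotated coordinates as $(\hat\alpha,\hat w)$. For a given first coefficient $\alpha$, the penalised least squares objective is minimised by $w=J(y-\alpha g)$. Its value there is $(y-\alpha g)^TQ(y-\alpha g)+\ell\alpha^2$. Since $y=\gamma g+\epsilon$, we obtain

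$$\hat\alpha-\gamma=\frac{g^TQ\epsilon-\ell\gamma}{\ell+a},\qquad a=g^TQg\ge n_0 .$$

As $Q^2\preceq Q$ and $\ell\ge1$,

$$\mathbb E_\epsilon(\hat\alpha-\gamma)^2\le\frac{\ell^2\gamma^2+a}{(\ell+a)^2}\le\min\Big\{1,\ \frac{\ell^2\gamma^2}{(1+n_0)^2}+\frac1{1+n_0}\Big\}.$$

For $n_0\sim\operatorname{Binomial}(n,\rho)$,

$$\mathbb E\frac1{1+n_0}\le\frac1{\rho n},\qquad\mathbb E\frac1{(1+n_0)^2}\le\mathbb E\frac2{(1+n_0)(2+n_0)}\le\frac2{\rho^2n^2}.$$

Finally, $\hat w=J\epsilon+(\gamma-\hat\alpha)Jg$, so $\mathbb E_\epsilon\|\hat w\|^2\le2\|J\|_F^2+2\|Jg\|^2$. Since $J$ is independent of $g$, we have $\mathbb E\|Jg\|^2=\mathbb E\|J\|_F^2$. □

**Lemma 3** (Sign count). *In the setting of Theorem 2, the following holds with probability at least $1-2e^{-2n}$. For every shrinkage point $\theta$ with $\|\theta-v\|^2\le1/3$, the residual $\eta=y-X\theta$ satisfies*

$$\|\eta_{I_1}\|^2\le C_1\frac np\,\|\eta\|^2,$$

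*where $C_1$ is an absolute constant.*

*Proof.* In the original coordinates,

$$X_{\cdot i}=g/\sqrt p+D(\xi_i-\bar\xi),$$

where $\xi_1,\dots,\xi_p$ are i.i.d. $\mathcal N(0,I_n)$ and $\bar\xi$ is their average.

For a class of sets of VC dimension $h$ and $p$ i.i.d. points, the expected largest deviation between empirical and true probabilities is at most $C\sqrt{h/p}$ (Vershynin, 2018, Theorem 8.3.23). Open half-spaces of $\mathbb R^n$ have $h=n+1$. By the bounded differences inequality, with probability at least $1-e^{-2n}$, the fraction of the $\xi_i$ in every open half-space is within $C\sqrt{n/p}$ of its Gaussian measure. By Gaussian concentration, $\|\bar\xi\|\le3\sqrt{n/p}$ with probability at least $1-e^{-2n}$. We work on these two events.

We may assume $\eta_{I_1}\ne0$. Put $a=D\eta$, so that $\|a\|\ge\|\eta_{I_1}\|$. Then

$$X_{\cdot i}^T\eta=\xi_i^Ta+a_0,\qquad a_0=\frac{g^T\eta}{\sqrt p}-\bar\xi^Ta,\qquad\frac{|a_0|}{\|a\|}\le4\sqrt{\frac np}\,\frac{\|\eta\|}{\|\eta_{I_1}\|}.$$

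The half-space $\{\xi:\xi^Ta+a_0<0\}$ has Gaussian measure at least $1/2-|a_0|/\|a\|$. Whenever $\xi_i$ lies in it, (1) gives $\theta_i\le0$, and so $(\theta_i-v_i)^2\ge1/p$. Therefore

$$\frac13\ge\|\theta-v\|^2\ge\frac12-(4+C)\sqrt{\frac np}\,\frac{\|\eta\|}{\|\eta_{I_1}\|}.$$

Rearranging proves the claim. □

*Proof of Theorem 2.* (a) Apply Lemma 2 with $\ell=\gamma=1$ and $T'=I$. Let $\Xi_1$ consist of the rows of $\Xi$ in $I_1$. Then $\|J\|_F^2\le\operatorname{tr}\big((\Xi_1\Xi_1^T)^{-1}\big)$. Given $n_1$, this inverse Wishart trace has mean $n_1/(p-n_1-2)\le2n/p$. Since $\rho n\ge1$, the bound follows.

(b) On the quiet rows, $\eta_j=\epsilon_j+g_jv^T(\theta^*-\theta)$. Hence

$$\big|\,\|\eta_{I_0}\|-\|\epsilon_{I_0}\|\,\big|\le\sqrt{n_0}\,\|\theta-\theta^*\| . \tag{4}$$

The logarithmic moment generating functions of $n_0$ and $\|\epsilon_{I_0}\|^2$ are at most $\rho n(e^s-1)$ and $\rho n((1-2s)^{-1/2}-1)$. Chernoff's bound with $s=1/20$ shows that both variables are at most $1.2\rho n$, except with probability $2e^{-c\rho n}$.

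If $\|\theta-\theta^*\|^2\le1/3$, then (4) gives $\|\eta_{I_0}\|^2\le1.2(1+3^{-1/2})^2\rho n\le3\rho n$. Lemma 3 gives

$$\|\eta_{I_0}\|^2\le\|\eta\|^2\le(1-C_1n/p)^{-1}\|\eta_{I_0}\|^2 . \tag{5}$$

For $p\ge4C_1n$, we conclude that $\|\eta\|^2\le4\rho n$.

(c) Both $n_0/(\rho n)$ and $\|\epsilon_{I_0}\|^2/(\rho n)$ tend to one in probability. Apply (4) and (5). □

## Appendix C Preprocessing in Theorems 3 and 4

For $t>0$, define

$$S=\{i:\tau_i\ge1/t\},\qquad q=|S|,\qquad N=\sum_{i\in S}\frac{(G_{-1})_{ii}}{\tau_i}\in[0,q].$$

Let $\beta_U$ be $\beta$ with its coordinates in $S$ set to zero. By definition,

$$R_{\rm hard}\le\|\beta_U\|^2+q\min\{\|\beta\|^2,\sigma^2/n\}. \tag{6}$$

From $\beta=u+TZ^Tr$ and the isotropy of the rows,

$$\|\beta_U\|^2\le\|\beta_U\|\,\|u\|+\|ZT\beta_U\|\,\|r\|,\qquad\mathbb E\|ZT\beta_U\|^2\le\frac n{t^2}\|\beta_U\|^2 . \tag{7}$$

**Lemma 4** (Smallest possible risk). *$R(\lambda)\ge\frac12\min\{\|\beta\|^2,\sigma^2/n\}$.*

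*Proof.* Assume $\beta\ne0$. Taking expectations in $\|\beta\|\le\|u\|+\|M\|_F\|Z\beta\|$ gives $1\le\sqrt B/\|\beta\|+\sqrt{nV}$. By Cauchy–Schwarz, $1\le(B+\sigma^2V)(\|\beta\|^{-2}+n/\sigma^2)$. □

**Lemma 5** (Bias term). *We have $\mathbb E\|r\|^2\le nB$. Consequently*

$$\|\beta_U\|\le\Big(1+\frac nt\Big)\sqrt B,\qquad\mathbb E\operatorname{Train}(\hat\theta_\lambda)\le B+\sigma^2(1-d(\lambda)).$$

*Proof.* The vector $\beta-u$ minimises $\|Z(\beta-w)\|^2+\sum_{\tau_i>0}w_i^2/\tau_i$ among vectors $w$ that vanish where $\tau_i=0$. Compare it with the minimiser for an independent copy of $Z$, and take expectations. The two penalties have the same mean, which is at most $n\|\beta\|^2$. Cancelling them leaves $\mathbb E\|r\|^2\le nB$.

The bound on $\|\beta_U\|$ follows by taking expectations in (7). For the last claim, the residual is $r+A^{-1}\epsilon$, and $\mathbb E\operatorname{tr}A^{-2}\le\mathbb E\operatorname{tr}A^{-1}=n(1-d(\lambda))$. □

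**Lemma 6** (Variance term). *We have*

$$q-\mathbb EN\le\sqrt{nqV},\qquad V\ge\frac n{\kappa^2}\,\mathbb E\frac{\|G_{-1}\|_F^2}{(1+\operatorname{tr}G_{-1})^2}.$$

*Proof.* By Lemma 1, $q-N\le\sum_{i\in S}(MZ)_{ii}\le\|M\|_F\|Z_S\|_F$, where $Z_S$ consists of the columns in $S$. Since $\mathbb E\|Z_S\|_F^2=nq$, the first claim follows.

For the second, fix $G_{-1}\ne0$ and reweight the law of $z_1$ by the density $\|G_{-1}z_1\|^2/\|G_{-1}\|_F^2$. Cauchy–Schwarz gives $\mathbb E(a^Tz)^2(w^Tz)^2\le\kappa\|a\|^2\|w\|^2$. So $z_1^TG_{-1}z_1$ has mean at most $\kappa\operatorname{tr}G_{-1}$ under the new law. By Jensen's inequality,

$$\mathbb E_1\|M_1\|^2\ge\frac{\|G_{-1}\|_F^2}{(1+\kappa\operatorname{tr}G_{-1})^2}.$$

Now use $V=n\,\mathbb E\|M_1\|^2$. □

## Appendix D Concentration in Theorem 3

Write $d=d(\lambda)$ and $\varphi_j=\mathbb E_jH_{jj}$. The next lemma uses the leave-one-out argument of Rogers & Wagner (1978); see also Bousquet & Elisseeff (2002).

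**Lemma 7.** *For $n\ge2$, $\mathbb E|\varphi_1-d|\le4/\sqrt n$.*

*Proof.* Let $d_l$ be the value of $d$ for the same prior and $l$ rows. By Lemma 1, $ld_l$ is non-decreasing, so $d_l-d_{l+1}\le1/(l+1)$. Also, adding a row can only lower the existing diagonal entries of $H$.

Let $\varphi_0$ be the conditional mean, given all $n$ rows, of the diagonal entry for an additional independent row. Then $\varphi_0\le\varphi_j$ and $\mathbb E(\varphi_j-\varphi_0)=d_n-d_{n+1}\le1/n$. Hence

$$\mathbb E\Big|\varphi_1-\frac1n\sum_{j=1}^n\varphi_j\Big|\le\frac2n .$$

Put $\Delta_j=H_{jj}-\varphi_j$, so that $|\Delta_j|\le1$ and $\mathbb E\Delta_j^2\le1/4$. Let $\Delta_1'$ be $\Delta_1$ computed without row 2. Then $\mathbb E\Delta_1'\Delta_2=0$, and monotonicity gives $\mathbb E|\Delta_1-\Delta_1'|\le2(d_{n-1}-d_n)\le2/n$. Therefore

$$\mathbb E\Big(\frac1n\sum_j\Delta_j\Big)^2\le\frac1{4n}+\frac2n=\frac9{4n}.$$

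Finally, Lemma 1 and the Efron–Stein inequality give $\operatorname{Var}(\operatorname{tr}H/n)\le1/n$. The three errors add up to at most $2/n+5/(2\sqrt n)\le4/\sqrt n$. □

The constant $3/\kappa$ comes from the following estimate.

**Lemma 8.** *Let $\Omega=\mathbb E_1[\omega_1z_1z_1^T]$. For $1\le\nu\le p$, the $\nu$-th smallest eigenvalue of $\Omega$ is at least*

$$1-\sqrt{\frac{\kappa\varphi_1}3\Big(1+\frac2\nu\Big)}.$$

*Proof.* Let $P$ project onto the span of the $\nu$ lowest eigenvectors. It does not depend on $z_1$. For a uniform unit vector $a$ in its range, $\mathbb E_a(a^Tz_1)^4=3\|Pz_1\|^4/(\nu(\nu+2))$. Hence $\mathbb E_1\|Pz_1\|^4\le\kappa\nu(\nu+2)/3$. Since $H_{11}^2\le H_{11}$, Cauchy–Schwarz gives

$$\operatorname{tr}(P\Omega)=\nu-\mathbb E_1\big[H_{11}\|Pz_1\|^2\big]\ge\nu-\sqrt{\varphi_1\kappa\nu(\nu+2)/3}.$$

The eigenvalue in question is at least $\operatorname{tr}(P\Omega)/\nu$. □

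*Proof of Theorem 3.* Take $t=n\sqrt\delta$ and $\nu=\lceil8/\delta\rceil\le9/\delta$. Lemma 5 gives $\|\beta_U\|^2\le4B/\delta$.

If $q<8\nu$, then (6) and Lemma 4 give $R_{\rm hard}\le(4/\delta+2q)R(\lambda)\le148R(\lambda)/\delta$. So assume $q\ge8\nu$. By (6), it suffices to prove

$$V\ge2^{-15}\,\delta q/n . \tag{8}$$

If $\mathbb EN\le q/2$, Lemma 6 gives $V\ge q/(4n)$, and we are done. Otherwise, Markov's inequality for $q-N$ gives $\mathbb P(N\ge q/4)\ge1/3$. Lemma 7 and the assumption on $\delta$ give

$$\mathbb P\Big(\varphi_1>d+\frac{3\delta}{2\kappa}\Big)\le\frac{8\kappa}{3\delta\sqrt n}\le\frac16 .$$

Thus, with probability at least $1/6$, rows $2,\dots,n$ satisfy both $N\ge q/4$ and $\kappa\varphi_1/3\le1-\delta/2$. Fix such rows.

The bound in Lemma 8 is then at least $1-\sqrt{(1-\delta/2)(1+\delta/4)}\ge\delta/8$. With $P$ as in its proof, $\Omega^2\succeq(\delta/8)^2(I-P)$. The coordinates of $z_1$ are orthonormal in $L^2$, so Bessel's inequality gives

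$$\mathbb E_1\|M_1\|^2\ge\big\|\mathbb E_1[M_1z_1^T]\big\|_F^2=\|G_{-1}\Omega\|_F^2\ge\frac{\delta^2}{64}\|G_{-1}(I-P)\|_F^2 .$$

Let $K$ be the $q\times p$ matrix with rows $\tau_i^{-1/2}e_i^T$ for $i\in S$. Then $\|K\|^2\le t$. The matrix $F=KG_{-1}K^T$ has trace $N$ and eigenvalues $1\ge f_1\ge\dots\ge f_q\ge0$. It differs from $KG_{-1}(I-P)K^T$ by a matrix of rank at most $\nu$. By the Eckart–Young theorem,

$$t^2\|G_{-1}(I-P)\|_F^2\ge\sum_{i>\nu}f_i^2\ge\frac{(N-\nu)^2}q\ge\frac q{64}.$$

Averaging over rows $2,\dots,n$ yields

$$V=n\,\mathbb E\|M_1\|^2\ge\frac n6\cdot\frac{\delta^2}{64}\cdot\frac q{64n^2\delta}=\frac{\delta q}{24576\,n},$$

which proves (8). □

## Appendix E Conditioning in Theorem 4

We may assume $V\le1/(64\kappa^3)$, since otherwise $R(\lambda)\ge\sigma^2/(64\kappa^3)$. We may also assume $n\ge16\kappa$, since otherwise Lemma 4 and $R_{\rm hard}\le\|\beta\|^2$ give the theorem.

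**Step 1: a deterministic scale.** We find $s\ge1$ such that

$$\mathbb P\big(1+\operatorname{tr}G_{-1}\le s+\sqrt n\,\|G_{-1}\|_F\big)\ge\frac12,\qquad\mathbb P\Big(\max_j\omega_j\le\frac{2L}s\Big)\ge\frac14 . \tag{9}$$

In case (a), take $s=1+\sum_{i>k}\tau_i$. The first event always holds, because $k\le n$ and $G_{-1}\preceq T$. The variable $\operatorname{tr}A_k/n$ is an average of $n$ i.i.d. terms with mean $s$ and variance at most $\kappa s^2$. By Chebyshev's inequality, it is at least $s/2$ with probability at least $3/4$. If in addition the condition number is at most $L$, then $A\succeq A_k\succeq\frac s{2L}I_n$. Since $\omega_j=(A^{-1})_{jj}$, the second estimate follows.

In case (b), let $s$ be a median of $1+\operatorname{tr}G$. The first estimate follows from

$$\operatorname{tr}G_{-1}-\operatorname{tr}G=\omega_1\|G_{-1}z_1\|^2\le\|G_{-1}\|_F .$$

By independence of the coordinates, the conditional variance of $z_j^TG_{-j}z_j$ is at most $\kappa\|G_{-j}\|_F^2$. Chebyshev's inequality and Lemma 6 give

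$$\sum_j\mathbb P\Big(\omega_j>\frac2{1+\operatorname{tr}G_{-j}}\Big)\le4\kappa n\,\mathbb E\frac{\|G_{-1}\|_F^2}{(1+\operatorname{tr}G_{-1})^2}\le4\kappa^3V\le\frac1{16}.$$

Since $\operatorname{tr}G_{-j}\ge\operatorname{tr}G$ and $\mathbb P(1+\operatorname{tr}G\ge s)\ge1/2$, the second estimate follows.

In both cases, set $t=n\sqrt L/s$.

**Step 2: the bias.** Let $\mathcal G_j$ be the event $\mathbb E_j\|M_j\|^2\le1/4$, which does not depend on row $j$. By Markov's inequality, all these events hold except with probability at most $4V\le1/16$.

Lemma 1 gives $\|u_{-j}\|\le\|u\|+\|M_j\|\,|z_j^Tu_{-j}|$. On $\mathcal G_j$, applying $\mathbb E_j$ yields $\|u_{-j}\|\le\mathbb E_j\|u\|+\frac12\|u_{-j}\|$. Hence

$$\mathbb E\big[1_{\mathcal G_j}(z_j^Tu_{-j})^2\big]=\mathbb E\big[1_{\mathcal G_j}\|u_{-j}\|^2\big]\le4B .$$

Each of the following inequalities fails with probability at most $1/20$:

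$$\sum_j1_{\mathcal G_j}(z_j^Tu_{-j})^2\le80nB,\qquad\|u\|^2\le20B,\qquad\|ZT\beta_U\|^2\le\frac{20n}{t^2}\|\beta_U\|^2 .$$

Since $1/16+3/20<1/4$, some sample satisfies these three inequalities, every $\mathcal G_j$, and the second event in (9). For that sample, $r_j=\omega_jz_j^Tu_{-j}$ gives $\|r\|\le(2L/s)\sqrt{80nB}$. Substituting in (7),

$$\|\beta_U\|\le\sqrt{20B}+80\sqrt{LB}\le85\sqrt{LB}. \tag{10}$$

**Step 3: the variance.** We claim that $q/n\le64\kappa^2LV$. Assume $q\ge1$. If $\mathbb EN\le7q/8$, the claim follows from the first part of Lemma 6.

Otherwise $\mathbb P(N\ge q/2)\ge3/4$. On that event,

$$\|G_{-1}\|_F\ge\frac N{t\sqrt q}\ge\frac{s\sqrt q}{2n\sqrt L}.$$

Together with (9), this shows that with probability at least $1/4$,

$$\frac{\|G_{-1}\|_F}{1+\operatorname{tr}G_{-1}}\ge\frac12\min\Big\{\frac{\|G_{-1}\|_F}s,\frac1{\sqrt n}\Big\}\ge\frac1{4\sqrt n}\min\Big\{\sqrt{\frac q{nL}},1\Big\}.$$

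The second part of Lemma 6 gives $64\kappa^2V\ge\min\{q/(nL),1\}$. The left side is less than one, so the claim follows.

Inserting the claim and (10) into (6) gives $R_{\rm hard}\le C\kappa^2L\,R(\lambda)$. □

## Appendix F Sharpness in Theorem 5

We use the notation of Appendix B with $\gamma^2=m/n$. Choose the prior by

$$\ell=\frac n{\sqrt L},\qquad\tau_i=\frac{(L-1)(1-\rho)}{n^2}\quad(i>m).$$

**Condition number.** Let $\Xi'$ consist of the last $n^2$ columns of $\Xi$. With probability at least $1-2e^{-a^2/2}$, all its singular values are within $\sqrt n+a$ of $n$ (Vershynin, 2010, Corollary 5.35). Take $a=n/6$ and recall that $n\ge3600$. Then the event

$$\mathcal F=\Big\{\tfrac12I_n\preceq n^{-2}\,\Xi'\Xi'^T\preceq\tfrac32I_n\Big\}$$

has probability at least $1-n^{-5}$. It is independent of $I_1$.

The matrix $A_m\succeq I_n$ is block diagonal and equals the identity on $I_0$. On $\mathcal F$, its block on $I_1$ has eigenvalues in $[L/2,3L/2]$. Its condition number is therefore at most $2L$.

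**Risk.** We have $\|J\|_F\le\|YT'\|_F\|Q_1\|$. Here $\|Q_1\|\le1$ always, and $\|Q_1\|\le2/L$ on $\mathcal F$ because $Q^{-1}\succeq A_m$. Moreover,

$$\mathbb E\|YT'\|_F^2=n\operatorname{tr}T'^2\le\frac{mL+L^2}n\le\frac{2mL}n .$$

Minkowski's inequality gives $\mathbb E\|YT'\|_F^4\le\kappa(\mathbb E\|YT'\|_F^2)^2$. Using Cauchy–Schwarz outside $\mathcal F$, and then $\kappa,L\le n$, we get

$$\mathbb E\|J\|_F^2\le\frac{2mL}n\Big(\frac4{L^2}+\sqrt{\kappa n^{-5}}\Big)\le\frac{10m}{nL}.$$

Since $L\le m$, Lemma 2 now gives

$$R(\lambda)\le\frac m{nL}\Big(\frac2{\rho^2}+\frac1\rho+40\Big)\le\frac{43}{\rho^2}\cdot\frac{R_{\rm hard}}L .$$

**Degrees of freedom.** Put $\bar n=\mathbb En_1=3n/\kappa$ and $\delta=1-\kappa d(\lambda)/3$. Then $L\le m\le\bar n/8$ and $\bar n\delta=\mathbb E\operatorname{tr}A^{-1}-\rho n$.

Since $A=Q^{-1}+gg^T/\ell$, we have $\operatorname{tr}Q-1\le\operatorname{tr}A^{-1}\le\operatorname{tr}Q$. Also $\operatorname{tr}Q=n_0+\operatorname{tr}Q_1$. Therefore

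$$\mathbb E\operatorname{tr}Q_1-1\le\bar n\delta\le\mathbb E\operatorname{tr}Q_1 .$$

The matrix $Q^{-1}-A_m$ is positive semidefinite and has rank less than $m$. By Weyl's inequalities, on $\mathcal F$,

$$\frac{2(n_1-m)}{3L}\le\operatorname{tr}Q_1\le\frac{2n_1}L .$$

Outside $\mathcal F$ we use $0\le\operatorname{tr}Q_1\le n_1$. As $\mathcal F$ is independent of $n_1$ and $1/\bar n\le1/(8L)$,

$$\delta\le\frac2L+n^{-5}\le\frac3L,\qquad\delta\ge\frac1L\Big((1-n^{-5})\cdot\frac23\cdot\frac78-\frac18\Big)\ge\frac1{3L}.$$

This proves Theorem 5(b). □
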